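\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Open Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dt}{\mathrm{det}}
\newcommand{\ran}{\mathrm{ran}}
\newcommand{\all}{\Lambda^{\rm all}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf 1}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title[Randomization versus oversampling]{Randomization versus oversampling\\ in global optimization}
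\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We want to compute the supremum of a function from a convex and symmetric class with finitely many function values. Krieg showed that randomized algorithms with $n$ values gain at most a factor of order $n^2$ over deterministic algorithms with $8n$ values, and that they can gain $n^{3/2}/\log n$ over deterministic algorithms with any prescribed number of values. We determine the largest gain of the second kind: it is of order $n^{3/2}/\sqrt{\log n}$. For rates of convergence the threshold is different. A randomized rate above $(3+\sqrt5)/4$ forces the deterministic error to tend to zero, uniformly over all classes, while every smaller rate is compatible with arbitrarily slow deterministic convergence. For finding a maximizer, oversampling removes the gain up to an absolute constant. The proofs reduce an arbitrary class to the estimation of a symmetric norm and need very large oversampling. With only $O(n^{3/2})$ deterministic values, we show that the gain is at most of order $n^{7/4}$.
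\end{abstract}

\maketitle

\section{Introduction and results}

Let $B(D)$ be the space of bounded real functions on a nonempty set $D$, equipped with the uniform norm. By a \emph{class} we mean a nonempty, convex and symmetric subset $F$ of some $B(D)$. For an unknown $f\in F$ we want to compute $S(f):=\sup_{x\in D}f(x)$ from $n$ adaptively chosen function values. The smallest worst-case error of deterministic algorithms is denoted by $e_n^{\dt}(S,F)$, and the smallest worst-case expected error of randomized algorithms by $e_n^{\ran}(S,F)$. In the problem $\OPT$ the algorithm returns a point $\hat x\in D$, and its error is $S(f)-f(\hat x)$. See \cite{NY,No88,TWW} for the general theory.

Krieg \cite{Kr} recently gave the first comparison of the two settings that is valid for all classes. He proved that
\begin{equation}\label{eq:krieg}
 e^{\dt}_{8n-1}(S,F)\le C\,n^2\,e_n^{\ran}(S,F)\qquad\text{for } n\ge50 .
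\end{equation}
He also constructed, for all $m$ and $n$, a class with $e_m^{\dt}(S,F)\ge\frac18$ and $e_n^{\ran}(S,F)\le Cn^{-3/2}\log(n+1)$, and he expected $3/2$ to be the correct exponent. Since $m$ is arbitrary in this example, its gain is more than a saving of function values. This leads to the question that we answer here:
\begin{quote}
\emph{Which part of the gain of randomization survives any amount of oversampling?}
\end{quote}
The only upper bound in the literature seems to be \eqref{eq:krieg}. Our first result gives the exact order, including the logarithm.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for all $n\ge2$.
\begin{enumerate}
\item[(a)] There is $m\in\N$, depending only on $n$, such that every class $F$ satisfies
\[
 e_m^{\dt}(S,F)\;\le\;C\,\frac{n^{3/2}}{\sqrt{\log n}}\;e_n^{\ran}(S,F).
\]
\item[(b)] For every $m\in\N$ there is a bounded class $F$ with
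\[
 e_m^{\dt}(S,F)\ge\frac18\qquad\text{and}\qquad e_n^{\ran}(S,F)\le C\,\frac{\sqrt{\log n}}{n^{3/2}} .
\]
\end{enumerate}
\end{theorem}

The classes in (b) are adapted to a single $n$. If the randomized error has to be small for all $n$ at once, the exponent $3/2$ is replaced by
\[
 \alpha_*:=\frac{3+\sqrt5}4=1.309\ldots
\]

\begin{theorem}\label{thm:rate}
\begin{enumerate}
\item[(a)] Let $\alpha>\alpha_*$. Then $e_m^{\dt}(S,F)\to0$ as $m\to\infty$, uniformly over all classes $F$ that satisfy $e_n^{\ran}(S,F)\le n^{-\alpha}$ for all $n\in\N$.
\item[(b)] For every nonincreasing sequence $(\delta_m)$ in $(0,\frac18]$ that tends to zero there is a compact class $F$ with
\[
 e_m^{\dt}(S,F)\ge\delta_m\qquad\text{and}\qquad e_n^{\ran}(S,F)\le C\Bigl(\frac{\log n}n\Bigr)^{\alpha_*}
\]
for all $m\in\N$ and $n\ge2$, where $C$ is an absolute constant.
\end{enumerate}
\end{theorem}

In particular, the two rates of convergence on a fixed class can differ by $\alpha_*$. This exceeds the value $5/4$ that was expected to be attainable in \cite[Open Problem~7.3]{Kr}. The problem of finding a maximizer behaves differently: there, only a constant factor survives.

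\begin{theorem}\label{thm:opt}
For every $n\in\N$ there is $m\in\N$ such that every class $F$ satisfies
\[
 e_m^{\dt}(\OPT,F)\le2000\;e_n^{\ran}(\OPT,F).
\]
\end{theorem}

This also tells us how much harder it can be for randomized algorithms to find a maximizer than to compute the supremum. The bounds in \cite[Theorem~6.5]{Kr} for the following quantity are $n/\log n$ and $n^2$.

\begin{corollary}\label{cor:point}
Up to absolute constants, and for all $n\ge2$,
\[
 \lim_{m\to\infty}\ \sup_F\ \frac{e_m^{\ran}(\OPT,F)}{e_n^{\ran}(S,F)}\;\asymp\;\frac{n^{3/2}}{\sqrt{\log n}} .
\]
\end{corollary}

The number $m$ in Theorems~\ref{thm:main}(a) and~\ref{thm:opt} is very large. A separate argument shows that the exponent in \eqref{eq:krieg} already drops with moderate oversampling.

\begin{theorem}\label{thm:poly}
There is an absolute constant $C$ such that every class $F$ satisfies
\[
 e_m^{\dt}(S,F)\le C\,n^{7/4}\,e_n^{\ran}(S,F)\qquad\text{for all }n\in\N\text{ and }m\ge Cn^{3/2}.
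\]
\end{theorem}

The bound \eqref{eq:krieg} is proved with Bernstein widths. They provide a finite-dimensional ball in $F$, but no information about its shape. We use the additional function values to control the shape. If deterministic algorithms fail, then $F$ contains a long separated sequence. By Ramsey's theorem we may assume that the supremum of a linear combination of its members depends only on the ordered list of coefficients. We then show that a randomized algorithm cannot observe this order, although it is adaptive and receives exact real numbers. Up to the error of the algorithm, $S$ is therefore a \emph{symmetric} norm on a subspace (Proposition~\ref{prop:reduction}). For symmetric norms we prove a lower bound without logarithmic loss (Proposition~\ref{prop:sym}).

\subsection*{Remarks}
(1) \emph{Linear measurements.} All our lower bounds for randomized algorithms allow arbitrary linear measurements. The lower bounds for deterministic algorithms in Theorems~\ref{thm:main}(b) and~\ref{thm:rate}(b) allow them as well. All upper bounds use function values.

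(2) \emph{Compactness.} For a bounded class, the deterministic errors tend to zero if and only if the class is relatively compact in $B(D)$. So, by Theorem~\ref{thm:opt}, randomized algorithms can find maximizers to any precision only on relatively compact classes. By Theorem~\ref{thm:rate}(a), the same restriction applies to computing the supremum at a rate above $\alpha_*$. The closest earlier result is that of Kunsch, Novak and Wnuk \cite{KNW}, who showed that noncompact linear operators cannot be approximated by nonadaptive randomized algorithms. For the gain in linear problems, see \cite{KNU,KNU2,KW}.

(3) \emph{The amount of oversampling.} Our proofs of Theorems~\ref{thm:main}(a) and~\ref{thm:opt} give for $m$ a tower of exponentials whose height is of order $n$. In Theorem~\ref{thm:opt}, at least exponential growth is necessary by \cite[Proposition~6.4]{Kr}. We make no claim about $m\ll n^{3/2}$, and we do not prove the conjecture on Bernstein widths in \cite[Conjecture~1.4]{Kr}.

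(4) \emph{Data streams.} The memory needed to estimate a symmetric norm up to a constant factor is characterized in \cite{BBCKY}. For the $\ell_q$-norms, the dependence on the precision is studied in \cite{WZ12,WZ21}. Those lower bounds count bits and do not apply to exact real measurements. Our algorithms use tools from this area, which are credited in Section~\ref{sec:examples}.

\subsection*{Organization}
Section~\ref{sec:prelim} collects definitions and known facts. Section~\ref{sec:sym} treats symmetric norms. Section~\ref{sec:reduction} reduces general classes to them and proves part (a) of Theorems~\ref{thm:main} and~\ref{thm:rate}. Part (b) of both theorems is proved in Section~\ref{sec:examples}. Section~\ref{sec:opt} is about maximizers, Section~\ref{sec:poly} proves Theorem~\ref{thm:poly}, and Section~\ref{sec:open} lists open problems.

\section{Preliminaries}\label{sec:prelim}

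We write $\abs{\,\cdot\,}$ for the Euclidean norm, $e_j$ for the unit vectors and $B_1^d$ for the unit ball of $\ell_1^d$. The letters $c$ and $C$ denote positive absolute constants whose values may change. The \emph{distance} of two probability distributions is the total variation distance $\sup_E\abs{\mu(E)-\nu(E)}$.

\subsection{Algorithms and errors}
We use the model of \cite[Sections~2.1 and~6]{Kr}. A deterministic algorithm observes $y_t=f(x_t)$ for $t\le n$, where $x_t$ is a function of $y_1,\dots,y_{t-1}$, and it returns a function of $y=(y_1,\dots,y_n)$. A randomized algorithm is a random deterministic algorithm. We add $\all$ to the notation if arbitrary linear functionals on the span of $F$ may be used in place of function values.

On each finite-dimensional subspace of this span, the measurements and the output of a randomized algorithm are required to be jointly measurable in the random seed and in $y$. For $\OPT$, the same is required of the evaluation at $\hat x$. The rules are defined for all $y$, so an algorithm can also be run on inputs outside of $F$, without any error guarantee. Random inputs are always independent of the seed.

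For a norm $p$ on $\R^d$, let $e_n^{\ran}(p)$ be the minimal error of randomized algorithms that compute $p(\xi)$ for $\xi\in B_1^d$ from $n$ linear measurements. For a class $F$, let
\[
 \rho_m(F):=\inf_{x_1,\dots,x_m\in D}\ \sup\bigl\{\norm f_\infty\colon f\in F,\ f(x_1)=\dots=f(x_m)=0\bigr\}.
\]
These numbers and all errors are positively homogeneous in $F$. We need four facts from \cite{Kr}. The deterministic part of the first one goes back to \cite{No88,Wa84}.

\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item\label{F1} We have $\frac12\rho_m(F)\le e_m^{\dt}(S,F)\le\rho_m(F)$. Both $e_m^{\dt}(\OPT,F)$ and $e_m^{\ran}(\OPT,F)$ are at most $2\rho_m(F)$. See \cite[Propositions~2.2 and~6.1]{Kr}.
\item\label{F2} For a norm $p$ on $\R^d$, let $F_p$ consist of the functions $\ip\cdot\xi$, $\xi\in B_1^d$, on the unit ball of the dual norm. Then $S(\ip\cdot\xi)=p(\xi)$ and $e_n^{\ran}(S,F_p)=e_n^{\ran}(p)$. See \cite[Lemma~2.6]{Kr}.
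\item\label{F3} If $d>6^m$, then any $m$ linear functionals on $\R^d$ have a common zero $\xi\in B_1^d$ with $\norm\xi_\infty\ge\frac14$. See \cite[Proposition~5.1]{Kr}.
\item\label{F4} If $N\ge8$ is even and $\rho_N(F)>1$, then there are $g_1,\dots,g_N\in F$ with $\norm{g_j}_\infty\le1$ and $x_1,\dots,x_N\in D$ such that the matrix $[g_j(x_i)]_{i,j}$ is nonsingular and has at least $N/2$ singular values of size $\frac15$ or more. This is \cite[Lemma~3.2(b)]{Kr} for the class $\{f\in F\colon\norm f_\infty\le1\}$, with both parameters equal to $N/2$ and $\eps=\frac12$.
\end{enumerate}

Our lower bounds use random inputs, as in Bakhvalov's method \cite{Ba59}, often in the following standard form.

\begin{lemma}\label{lem:two}
Let $A$ be a randomized algorithm that computes a functional $T$ on a set $F$ with error at most $\eps$. Let $f_0,f_1$ be random inputs such that the distributions of $A(f_0)$ and $A(f_1)$ have distance at most $\frac14$. If the events $\{f_0\in F,\ T(f_0)\le s_0\}$ and $\{f_1\in F,\ T(f_1)\ge s_1\}$ have probability at least $\frac34$, then $s_1-s_0\le16\,\eps$.
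\end{lemma}

\begin{proof}
Suppose that $s_1>s_0$, and let $s$ be the midpoint. By Markov's inequality,
\[
 \frac34\le\P(A(f_0)>s)+\P(A(f_1)\le s)\le\frac12+\frac{4\eps}{s_1-s_0}.\qedhere
\]
\end{proof}

\subsection{Gaussian inputs}\label{sec:gauss}
Consider a measurable deterministic algorithm with $n<d$ linear measurements on $\R^d$. We may assume that its measurement vectors are orthonormal for every $y$, see \cite[Section~4.1]{Kr}. Let $Q_t$ be the $t\times d$ matrix of the first $t$ of them. It depends only on $y_1,\dots,y_{t-1}$. Let $P:=Q_n^\top Q_n$ be the orthogonal projection onto their span. The change of variables in \cite[Lemma~4.1]{Kr} gives the following.

\begin{enumerate}[label=(G\arabic*),leftmargin=3em]
\item\label{G1} Let the input have the distribution $\mathcal N(v,\Sigma)$ with $\Sigma$ positive definite. Then the density of $(y_1,\dots,y_t)$ at a given point equals the density of $\mathcal N(Q_tv,Q_t\Sigma Q_t^\top)$ at this point, where $Q_t$ is the matrix that belongs to the point.
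\item\label{G2} For a standard Gaussian input $G$, the vector $y$ is standard Gaussian in $\R^n$. Given $y$, the input has the distribution $\mathcal N(a,I-P)$ with $a:=PG=Q_n^\top y$.
\end{enumerate}

For given $\Sigma$ we put
\begin{equation}\label{eq:W}
 W_t:=(Q_t\Sigma Q_t^\top)^{-1/2}Q_t,\qquad z_t:=(Q_t\Sigma Q_t^\top)^{-1/2}(y_1,\dots,y_t)^\top .
\end{equation}
Let $\P_v$ refer to the input $\mathcal N(v,\Sigma)$. Under $\P_0$, the variable $\abs{z_n}^2$ has the $\chi^2$-distribution with $n$ degrees of freedom, by \ref{G2} for the algorithm composed with $\Sigma^{1/2}$. By \ref{G1}, the density of $\P_v$ with respect to $\P_0$ for the first $t$ observations is
\begin{equation}\label{eq:L}
 L_t(v)=\exp\bigl(\ip{z_t}{W_tv}-\tfrac12\abs{W_tv}^2\bigr).
\end{equation}
Let $E$ be an event that depends on these observations and on which $\abs{W_tv}\le R$. Since $L_t(v)^2=L_t(2v)\exp(\abs{W_tv}^2)$, the Cauchy--Schwarz inequality gives
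\begin{equation}\label{eq:CS}
 \P_v(E)^2\le e^{R^2}\,\P_0(E).
\end{equation}
By Jensen's inequality, this remains true if $v$, $\Sigma$ and the algorithm are random and both probabilities are averaged over them.

Finally, a standard Gaussian vector $G$ of dimension at most $N$ satisfies $\P(\abs G>2\sqrt N)\le e^{-N/2}$ and $\E\abs G^4\le3N^2$. Hence
\begin{equation}\label{eq:tail}
 \E\bigl[\abs G^2\,\one\{\abs G>2\sqrt N\}\bigr]\le2Ne^{-N/4}.
\end{equation}
If $\abs G\le2\sqrt N$, then $G/(2N)$ belongs to the unit ball of $\ell_1$.

\section{Randomized algorithms and symmetric norms}\label{sec:sym}

A norm on $\R^N$ is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. Such a norm is nondecreasing in the absolute value of each coordinate, and $p(e_1)\norm\xi_\infty\le p(\xi)\le p(e_1)\norm\xi_1$. We write $\ell(p)$ for the mean of $p$ under the standard Gaussian distribution on $\R^N$.

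\begin{proposition}\label{prop:sym}
There are absolute constants $c>0$ and $C_0\in\N$ such that, for all $n\in\N$, $N\ge C_0n$ and every symmetric norm $p$ on $\R^N$,
\[
 e_n^{\ran}(p)\ge c\,\ell(p)\,N^{-3/2}.
\]
\end{proposition}

The idea is to enlarge one coordinate of the input and to correct the others so that the observations do not change. The correction is not under our control, but its effect cancels in a second difference. By symmetry, what remains does not depend on the coordinate that we chose.

Put $k:=N-1$ and identify $g\in\R^k$ with $(g,0)\in\R^N$. For $s\ge0$ let
\[
 \Delta(g,s):=p(g,s)-p(g),\qquad\text{so that}\qquad0\le\Delta(g,s)\le s\,p(e_1).
\]

\begin{lemma}\label{lem:second}
Let $g,u\in\R^k$ and $i\le k$ with $\abs{g_i}\le1$ and $u_i=1$. Then, for $t\ge1$,
\[
 \tfrac12\,p(g+tu)+\tfrac12\,p(g-tu)-p(g)\ge\Delta(g,t-1).
\]
\end{lemma}

\begin{proof}
Change the sign of the $i$-th coordinate of $g-tu$ and take the mean with $g+tu$. The result is the vector $g'$ that is obtained from $g$ by replacing $g_i$ with $t$. So the first two terms add up to at least $p(g')$.

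Now consider the coordinates $i$ and $N$. The pair $(\abs{g_i},t-\abs{g_i})$ is a convex combination of $(t,0)$ and $(0,t)$. Hence $p(g')\ge p(g,t-\abs{g_i})\ge p(g,t-1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sym}]
We may assume that $p(e_1)=1$. Consider a randomized algorithm with $n$ measurements, outputs in $[0,1]$ and error $\eps$.

\smallskip
\emph{Step 1: the mean square error.} The median of five independent runs has an error larger than $s$ with probability at most $10(\eps/s)^3$. Its mean square error is therefore at most $14\eps^2$. We apply it to $G/(2N)$, where $G$ is standard Gaussian in $\R^k$, multiply the output by $2N$, and fix a suitable seed. By \eqref{eq:tail} we obtain a deterministic algorithm $A$ with $5n$ measurements and
\[
 \E\bigl(p(G)-A(G)\bigr)^2\le\eta^2,\qquad\eta:=8N\eps+2Ne^{-N/8}.
\]

Let $P$ and $a$ be as in \ref{G2}. We call an index $i$ \emph{good} if $P_{ii}\le\frac14$ and $\abs{a_i}\le1$. This depends only on $y$. We take $C_0$ so large that $5n\le k/32$. Then at most $k/8$ indices have $P_{ii}>\frac14$.

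Let $\mathcal E$ be the event that $\abs a^2\le k/8$ and that $\abs{G_i}\le1$ for at least $k/2$ indices. The variable $\abs a^2$ has the $\chi^2$-distribution with $5n$ degrees of freedom, and $\P(\abs{G_i}\le1)>\frac23$. Chernoff bounds give $\P(\mathcal E^c)\le2e^{-cN}$. On $\mathcal E$, at least $k/4$ good indices satisfy $\abs{G_i}\le1$.

\smallskip
\emph{Step 2: a test function.} Fix $t\ge1$ and condition on $y$. For a good index $i$ let $\sigma_i^2:=1-P_{ii}\ge\frac34$, and let $\varphi_i$ be the density of $\mathcal N(a_i,\sigma_i^2)$, which is the conditional density of $G_i$. The vector $u^i:=(I-P)e_i/\sigma_i^2$ has $i$-th coordinate one, and $G-G_iu^i$ is conditionally independent of $G_i$. With $\mu_i:=\varphi_i\one_{[-1,1]}$ we put
\[
 \psi_i(x):=\frac{\frac12\mu_i(x-t)+\frac12\mu_i(x+t)-\mu_i(x)}{\varphi_i(x)},\qquad
 \Psi:=\sum_{i\text{ good}}\psi_i(G_i).
\]
A shift in the variable $G_i$ shows that
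\[
 \E[p(G)\psi_i(G_i)\mid y]=\E\Bigl[\one\{\abs{G_i}\le1\}\bigl(\tfrac12p(G+tu^i)+\tfrac12p(G-tu^i)-p(G)\bigr)\Bigm|y\Bigr].
\]
We sum over the good indices and use Lemma~\ref{lem:second}. This gives
\begin{equation}\label{eq:cov}
 \E[p(G)\Psi]\ge\frac k4\;\E\bigl[\Delta(G,t-1)\,\one_{\mathcal E}\bigr].
\end{equation}

\smallskip
\emph{Step 3: the size of $\Psi$.} The numerator of $\psi_i$ is bounded by one, has $L_1$-norm at most two, and vanishes for $\abs x>t+1$. Hence
\[
 \E[\psi_i(G_i)^2\mid y]\le C\exp\bigl(\tfrac23(t+2)^2\bigr).
\]
The numerator also integrates to zero against affine functions. So the Hermite expansion of $\psi_i$ with respect to $\varphi_i$ starts in degree two.

Normalized Hermite polynomials of degree $r$ in two Gaussian variables with correlation $\varrho$ have covariance $\varrho^r$, and those of different degrees are uncorrelated. The conditional correlation of $\psi_i(G_i)$ and $\psi_j(G_j)$ is therefore at most $\varrho_{ij}^2$ in absolute value, where $\varrho_{ij}:=(I-P)_{ij}/(\sigma_i\sigma_j)$. The sum of $\varrho_{ij}^2$ over all good $i,j$ is at most $\frac{16}9N$. Thus
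\[
 \E\,\Psi^2\le CN\exp\bigl(\tfrac23(t+2)^2\bigr).
\]
Since $\E[\Psi\mid y]=0$, we have $\E[p(G)\Psi]=\E[(p(G)-A(G))\Psi]$. We apply the Cauchy--Schwarz inequality, as in the variance bound of Chapman and Robbins \cite{CR51}. With \eqref{eq:cov} and $s=t-1$ we get
\begin{equation}\label{eq:Delta}
 \E\,\Delta(G,s)\le C\,\eta\,N^{-1/2}e^{(s+3)^2/3}+2s\,e^{-cN}\qquad\text{for all }s\ge0 .
\end{equation}

\smallskip
\emph{Step 4: conclusion.} Let $\gamma$ be a standard Gaussian variable that is independent of $G$. Euler's identity $p(\xi)=\ip\xi{\nabla p(\xi)}$ holds almost everywhere. By symmetry and convexity,
\[
 \ell(p)=N\,\E\bigl[\gamma\,\partial_Np(G,\gamma)\bigr]\le N\,\E\bigl[\abs\gamma\,\Delta(G,\abs\gamma+1)\bigr].
\]
We insert \eqref{eq:Delta}. The integral over $\gamma$ converges because $\frac13<\frac12$, and we obtain
\[
 \ell(p)\le CN^{3/2}\eps+CN^{3/2}e^{-cN}.
\]
As $\ell(p)\ge\E\abs\gamma$, the last term is at most $\ell(p)/2$ if $C_0$ is large enough.
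\end{proof}

Proposition~\ref{prop:sym} is useful if $\ell(p)$ is large. If it is small, one can hide a large vector in Gaussian noise. This argument is well known in adaptive sensing, see \cite{ACD}, and it needs no symmetry.

\begin{lemma}\label{lem:spike}
Let $p$ be a norm on $\R^N$, and let $o_1,\dots,o_J$ be orthonormal vectors with $p(o_j)\ge b$, where $J>n$. Let $G$ be standard Gaussian on their span. Then
\[
 e_n^{\ran}(p)\ge\frac{b\sqrt{J/n}-32\,\E\,p(G)}{128\,N}.
\]
\end{lemma}

\begin{proof}
We restrict the algorithm to the span and put $t:=\frac12\sqrt{J/n}$. For a fixed seed, compare the observations for the inputs $G$ and $G+to_j$. By \eqref{eq:L}, the relative entropy of the first distribution with respect to the second is $\frac12t^2\,\E_0\abs{Po_j}^2$. Here we used that $\ip y{Q_no_j}$ is a sum of martingale differences under $\P_0$. The mean of these entropies over $j$ is $t^2n/(2J)=\frac18$.

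Let $I$ be uniform on $\{1,\dots,J\}$. By Pinsker's inequality, the outputs for $f_0:=G/(4N)$ and $f_1:=(G+to_I)/(4N)$ have distance at most $\frac14$. With probability at least $\frac34$ we have $\abs G\le3\sqrt N$ and $p(G)\le8\,\E\,p(G)$. In this case both inputs are in $B_1^N$. Now apply Lemma~\ref{lem:two} with $s_0=8\,\E\,p(G)/(4N)$ and $s_1=tb/(4N)-s_0$.
\end{proof}

\section{From general classes to symmetric norms}\label{sec:reduction}

The aim of this section is the following structural result.

\begin{proposition}\label{prop:reduction}
For all $n,N\in\N$, $d\ge N$ and $\kappa>0$ there is $m\in\N$ with the following property. For every class $F$ with $\rho_m(F)>1$ there are $h_1,\dots,h_d\in F$ with $\norm{h_j}_\infty\le1$ and $S(h_j)\ge\frac14$, and a symmetric norm $p$ on $\R^N$ with $p(e_1)\ge\frac18$, such that
\begin{equation}\label{eq:reduction}
 \Bigl|S\Bigl(\sum_{i=1}^N\xi_ih_{j_i}\Bigr)-p(\xi)\Bigr|\le\bigl(32\,e_n^{\ran}(S,F,\all)+\kappa\bigr)\norm\xi_1
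\end{equation}
for all $\xi\in\R^N$ and $j_1<\dots<j_N$. In particular,
\begin{equation}\label{eq:transfer}
 e_{n'}^{\ran}(p)\le33\,e_{n'}^{\ran}(S,F,\all)+\kappa\qquad\text{for all }n'\le n .
\end{equation}
\end{proposition}

The use of Ramsey's theorem in the proof is the construction of spreading models by Brunel and Sucheston \cite{BS74}; see \cite{ALMM} for a related use in lower bounds for randomized algorithms. Spreading models need not be symmetric. The symmetry comes from the algorithm, and this is the subject of the next three lemmas.

\subsection{Noise on many scales}
A single exact measurement can reveal the position of a unit vector in any dimension. We prevent this with noise whose $\ell_1$-norm is small. For Gaussian noise with covariance $\Sigma$, the number $\abs{W_te_j}$ from \eqref{eq:W} is the signal-to-noise ratio of the $j$-th coordinate after $t$ measurements. We bound its growth one measurement at a time, a strategy that Price and Woodruff \cite{PW13} used for noise of bounded Euclidean norm.

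\begin{lemma}\label{lem:noise}
For all $n,k\in\N$ and $\kappa>0$ there are $R$ and $d_0>n$ such that the following holds for all $d\ge d_0$. There is a random positive definite diagonal matrix $\Sigma$, and a vector $Z\in\R^d$ with conditional distribution $\mathcal N(0,\Sigma)$, such that $\E\norm Z_1\le\kappa$ and
\[
 \P\Bigl(\max_{l\le k}\abs{W_ne_{I_l}}>R\Bigr)\le\frac1{20}\qquad\text{for the input}\quad Z+\sum_{l=1}^k\zeta_le_{I_l}.
\]
This holds for every measurable deterministic algorithm with $n$ measurements, every $\zeta\in B_1^k$, and all random indices $(I_1,\dots,I_k)$ that are independent of $(\Sigma,Z)$ and satisfy $\P(I_l=j)\le k/d$ for all $l$ and $j$.
\end{lemma}

\begin{proof}
Put $R_0:=0$. For $t=1,\dots,n$ choose first $K_t$ and then $R_t>R_{t-1}$ such that
\[
 e^{R_{t-1}^2}\,\frac{3k^2n}{K_t}\le\frac1{(20n)^2}\qquad\text{and}\qquad\frac{K_t}{R_t}\le\frac\kappa{2n}.
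\]
Let $R:=R_n$, and let $d_0$ be larger than $n$, $\sum_tK_t$ and $\kappa R$. The diagonal entries $\sigma_j^2$ of $\Sigma$ are independent. We let $\sigma_j=1/R_t$ with probability $K_t/d$ for each $t\le n$, and $\sigma_j=\kappa/(2d)$ otherwise. Then $\E\norm Z_1\le\kappa$.

Note that $\abs{W_te_j}$ is the largest value of $q_j$ over all $q$ in the row space of $Q_t$ with $q^\top\Sigma q\le1$. So it is nondecreasing in $t$ and at most $1/\sigma_j$. Taking a trace gives
\begin{equation}\label{eq:trace}
 \sum_{j\le d}\sigma_j^2\abs{W_ne_j}^2=n .
\end{equation}

\smallskip
\emph{Step 1: the input $Z$.} Let $\P_0$ refer to this input. We claim that
\begin{equation}\label{eq:null}
 \frac1d\sum_{j\le d}\P_0\bigl(\abs{W_ne_j}>R_t\bigr)\le\frac{3n}{K_t}\qquad\text{for }1\le t\le n .
\end{equation}
Fix $j$, $t$ and $\Sigma$. The event can only occur if $\sigma_j<1/R_t$. Let $\Sigma'$ be obtained by raising $\sigma_j$ to $1/R_t$. Then $\Sigma'=\Sigma+v\,e_je_j^\top$ with $0<v\le R_t^{-2}$. Let $W_s'$ be defined with $\Sigma'$ for the same observed values. The formulas for a perturbation of rank one give
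\[
 \frac{\det(Q_s\Sigma'Q_s^\top)}{\det(Q_s\Sigma Q_s^\top)}=1+v\abs{W_se_j}^2,\qquad
 \abs{W_s'e_j}^2=\frac{\abs{W_se_j}^2}{1+v\abs{W_se_j}^2}.
\]

Let $E_s$ be the set of observations for which $s$ is the first index with $\abs{W_se_j}>R_t$. It depends only on $y_1,\dots,y_{s-1}$. By \ref{G1}, the density of these $s-1$ values on $E_s$ is at most $\sqrt2$ times larger under $\Sigma$ than under $\Sigma'$. Indeed, the ratio of the determinants is at most two, and the exponential factor increases with the covariance. On $E_s$ we also have $\abs{W_n'e_j}^2\ge\abs{W_s'e_j}^2\ge R_t^2/2$.

The sets $E_s$ are disjoint. We sum over $s$, use Markov's inequality under $\Sigma'$, and average over $\Sigma$. Since the entries of $\Sigma$ are independent, this gives
\[
 \P_0\bigl(\abs{W_ne_j}>R_t\bigr)\le2\sqrt2\;\E_0\bigl[\sigma_j^2\abs{W_ne_j}^2\bigm|\sigma_j=1/R_t\bigr]
 \le\frac{3d}{K_t}\,\E_0\bigl[\sigma_j^2\abs{W_ne_j}^2\bigr].
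\]
Now \eqref{eq:null} follows from \eqref{eq:trace}.

\smallskip
\emph{Step 2: the shifted input.} Put $w_t:=\max_l\abs{W_te_{I_l}}$ and $w_0:=0$. If $w_n>R$, then one of the events $\{w_{t-1}\le R_{t-1},\ w_t>R_t\}$ occurs. By \eqref{eq:null}, this event has probability at most $3k^2n/K_t$ for the input $Z$.

Given $\Sigma$ and the indices, the event depends only on the first $t-1$ observations, and on it we have $\abs{W_{t-1}\sum_l\zeta_le_{I_l}}\le R_{t-1}$. By \eqref{eq:CS} and the choice of $K_t$, its probability for the shifted input is at most $1/(20n)$. It remains to sum over $t$.
\end{proof}

\subsection{The order of the coordinates}
The next lemma is a finite relative of Ryll-Nardzewski's theorem \cite{RN57} that spreadable random sequences are exchangeable. The proof is a standard martingale argument.

\begin{lemma}\label{lem:tree}
Let $k\ge2$, $r\in\N$ and $\delta>0$. For arbitrarily large $d$ there are random indices $I_1<\dots<I_k$ in $\{1,\dots,d\}$ with $\P(I_l=j)\le k/d$ and the following property. For every coloring $\chi$ of $\{1,\dots,d\}$ with $r$ colors, the distribution of $(\chi(I_1),\dots,\chi(I_k))$ has distance at most $\delta$ from a permutation invariant distribution.
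\end{lemma}

\begin{proof}
Let $d=k^L$, and identify the indices with the words of length $L$ over $\{1,\dots,k\}$ in lexicographic order. Choose a uniformly random length in $\{0,\dots,L-1\}$ and a uniformly random word $u$ of this length. Given $u$, let the $I_l$ be independent, with $I_l$ uniform among the words that start with $ul$. The indices are increasing and satisfy $\P(I_l=j)\le k/d$.

Let $\mu_u\in\R^r$ be the distribution of the colors among the words that start with $u$. Along the prefixes of a uniformly random word, these vectors form a martingale in the Euclidean unit ball. Its increments are orthogonal, so that $\E\,\frac1k\sum_l\abs{\mu_{ul}-\mu_u}^2\le1/L$. Hence the distance between $\E\,[\mu_{u1}\otimes\dots\otimes\mu_{uk}]$ and $\E\,\mu_u^{\otimes k}$ is at most
\[
 \E\sum_{l\le k}\norm{\mu_{ul}-\mu_u}_1\le k\sqrt{r/L}.
\]
This is at most $\delta$ for large $L$.
\end{proof}

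\begin{lemma}[Algorithms cannot observe the order]\label{lem:blind}
For all $n\in\N$, $k\ge2$ and $\kappa>0$ there are $d\in\N$, a random vector $Z\in\R^d$ with $\E\norm Z_1\le\kappa$, and random indices $I_1<\dots<I_k$ with the following property. For every randomized algorithm with $n$ linear measurements, every $\zeta\in B_1^k$ and every permutation $\pi$, the outputs for the inputs
\[
 Z+\sum_{l=1}^k\zeta_le_{I_l}\qquad\text{and}\qquad Z+\sum_{l=1}^k\zeta_le_{I_{\pi(l)}}
\]
have distributions of distance at most $\frac14$.
\end{lemma}

\begin{proof}
We may fix the seed. Let $R$ and $d_0$ be as in Lemma~\ref{lem:noise}, and put $H(z):=(1+R+\abs z)e^{R\abs z}$. Let $\bar H$ be the mean of $H$ under the standard Gaussian distribution on $\R^n$, and let $\delta:=1/(20\bar H)$.

Split the ball of radius $R$ in $\R^n$ into finitely many Borel cells of diameter at most $\delta$, and add its complement as one more cell. Let $r$ be the number of cells. Take $d\ge d_0$ and the indices from Lemma~\ref{lem:tree} and, independently, $(\Sigma,Z)$ from Lemma~\ref{lem:noise}.

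For $z,u_1,\dots,u_k\in\R^n$ and $u:=\sum_l\zeta_lu_l$ let
\[
 \lambda(z;u_1,\dots,u_k):=\exp\bigl(\ip zu-\tfrac12\abs u^2\bigr)\prod_{l\le k}\one\{\abs{u_l}\le R\}.
\]
Then $0\le\lambda\le H(z)$. Moreover, $\lambda$ changes by at most $\delta H(z)$ if every $u_l$ is replaced by a fixed representative of its cell.

Let $E\subset\R^n$ be a Borel set. By \eqref{eq:L} and Lemma~\ref{lem:noise}, the probability of $y\in E$ for the input that belongs to $\pi$ lies between $J_\pi$ and $J_\pi+\frac1{20}$, where
\[
 J_\pi:=\E_0\bigl[\one_E(y)\,\lambda(z_n;W_ne_{I_{\pi(1)}},\dots,W_ne_{I_{\pi(k)}})\bigr]
\]
and $\E_0$ refers to the input $Z$. For this input, the indices are independent of $(\Sigma,y)$. We condition on $(\Sigma,y)$ and color each $j$ with the cell of $W_ne_j$. Lemma~\ref{lem:tree} shows that $J_\pi$ is within $2\delta\,\E_0H(z_n)=2\delta\bar H$ of a number that does not depend on $\pi$. So the two probabilities of $y\in E$ differ by at most $4\delta\bar H+\frac1{20}=\frac14$.
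\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
Let $k:=2N$ and $\kappa':=\min\{\kappa,1\}/11$. Let $d'$, $Z$ and $I_1,\dots,I_k$ be given by Lemma~\ref{lem:blind} for $n$, $k$ and $\kappa'$.

\smallskip
\emph{Step 1: a separated sequence.} Fix $x_0\in D$. Since $\rho_m(F)>1$, we can successively choose $g_j\in F$ and $x_j\in D$ for $j=1,\dots,m$ with
\[
 \norm{g_j}_\infty=1,\qquad g_j(x_i)=0\ \text{ for }0\le i<j,\qquad g_j(x_j)\ge\tfrac12 .
\]
Then $S(g_i-g_j)\ge\frac12$ for $i<j$. All these functions vanish at $x_0$, so $S$ is nonnegative on their span.

\smallskip
\emph{Step 2: Ramsey's theorem.} Each tuple $j_1<\dots<j_k$ defines a function $\zeta\mapsto S(\sum_l\zeta_lg_{j_l})$ from $B_1^k$ to $[0,1]$ that is $1$-Lipschitz for the $\ell_1$-norm. The set of all such Lipschitz functions can be split into finitely many sets of diameter at most $\kappa'$ in the uniform norm. This colors the tuples, and the number of colors depends only on $k$ and $\kappa'$.

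If $m$ is large enough in terms of $n,N,d,\kappa$, there is a monochromatic subsequence of length $\max\{d',2d\}$. We keep only this subsequence and renumber it. For a permutation $\pi$ of $\{1,\dots,k\}$ let $s_\pi(\zeta):=S(\sum_l\zeta_lg_{\pi(l)})$. Then
\begin{equation}\label{eq:spread}
 \Bigl|S\Bigl(\sum_{l\le k}\zeta_lg_{j_{\pi(l)}}\Bigr)-s_\pi(\zeta)\Bigr|\le\kappa'\qquad\text{for all }\zeta\in B_1^k\text{ and }j_1<\dots<j_k .
\end{equation}

\smallskip
\emph{Step 3: symmetry.} Let $A$ be a randomized algorithm for $S$ on $F$ with $n$ linear measurements and error $\eps$. For $\zeta\in B_1^k$ consider the inputs
\[
 f_\pi:=\frac12\Bigl(\sum_{j\le d'}Z_jg_j+\sum_{l\le k}\zeta_lg_{I_{\pi(l)}}\Bigr).
\]
With probability at least $\frac34$ we have $\norm Z_1\le4\kappa'$. In this case $f_\pi\in F$ and, by \eqref{eq:spread}, $\abs{2S(f_\pi)-s_\pi(\zeta)}\le5\kappa'$. By Lemma~\ref{lem:blind}, the distributions of $A(f_\pi)$ and $A(f_{\rm id})$ have distance at most $\frac14$. Lemma~\ref{lem:two} yields
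\begin{equation}\label{eq:perm}
 \abs{s_\pi(\zeta)-s_{\rm id}(\zeta)}\le32\,\eps+10\,\kappa' .
\end{equation}

\smallskip
\emph{Step 4: differences.} We define
\[
 h_j:=\frac{g_{2j-1}-g_{2j}}2,\qquad
 p(\xi):=\frac1{k!}\sum_\pi s_\pi\Bigl(\frac{\xi_1}2,-\frac{\xi_1}2,\dots,\frac{\xi_N}2,-\frac{\xi_N}2\Bigr).
\]
The function $p$ is sublinear. Permutations and sign changes of $\xi$ only permute the $k$ arguments of $s_\pi$, so $p$ is invariant under both. By Step~1 we have $S(h_j)\ge\frac14$ and $p(e_1)\ge\frac18$. Thus $p$ is a symmetric norm.

The bound \eqref{eq:reduction} follows from \eqref{eq:spread}, \eqref{eq:perm} and homogeneity, after taking the infimum over $A$. For \eqref{eq:transfer}, apply an algorithm for $S$ with $n'$ measurements to $\sum_{i\le N}\xi_ih_i$ and use that the errors are nonincreasing in the number of measurements.
\end{proof}

\subsection{Proof of the upper bounds for the gain}

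\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $N:=C_0n$. The expected maximum norm of a standard Gaussian vector in $\R^N$ is at least $c\sqrt{\log N}$. So every symmetric norm with $p(e_1)\ge\frac18$ satisfies $\ell(p)\ge c\sqrt{\log n}$. By Proposition~\ref{prop:sym}, it also satisfies $e_n^{\ran}(p)\ge2\kappa$, where $\kappa:=c\,n^{-3/2}\sqrt{\log n}$ with a suitable $c$.

Take $m$ from Proposition~\ref{prop:reduction} with $d=N$. If $\rho_m(F)>1$, then \eqref{eq:transfer} gives $e_n^{\ran}(S,F,\all)\ge\kappa/33$. We apply this to $F/r$ for all $0<r<\rho_m(F)$ and obtain
\[
 \rho_m(F)\le\frac{33}\kappa\;e_n^{\ran}(S,F,\all).
\]
The claim follows from \ref{F1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(a)]
We may assume that $\alpha_*<\alpha<\frac32$. Given $r\in(0,1)$, we have to find $m$ such that $\rho_m(F)\le r$ for all classes in question. In this proof, constants may depend on $\alpha$ and $r$.

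Let $n$ be large and $N:=C_0n$. Take $m$ from Proposition~\ref{prop:reduction} with $d=N$ and $\kappa=n^{-\alpha}$. Suppose that $\rho_m(F)>r$. The proposition, applied to $F/r$, gives a symmetric norm $p$ on $\R^N$ with $p(e_1)\ge\frac18$ and
\begin{equation}\label{eq:allsmall}
 e_\nu^{\ran}(p)\le\frac{34}r\,\nu^{-\alpha}\qquad\text{for all }\nu\le n .
\end{equation}

We use this for two values of $\nu$. For $\nu=n$, Proposition~\ref{prop:sym} shows that $\ell(p)\le C_1N^{3/2-\alpha}$. Now let $\nu$ be the largest integer with $\sqrt{N/\nu}\ge512\,C_1N^{3/2-\alpha}$. Then $\nu\asymp N^{2\alpha-2}$, so that $1\le\nu<n$ if $n$ is large. Lemma~\ref{lem:spike}, applied to the unit vectors, gives
\[
 e_\nu^{\ran}(p)\ge\frac1{2048\sqrt{N\nu}}\asymp N^{1/2-\alpha}.
\]
The right-hand side of \eqref{eq:allsmall} is of order $N^{2\alpha-2\alpha^2}$. Since $\alpha>\alpha_*$, we have $2\alpha^2-3\alpha+\frac12>0$. The two bounds therefore contradict each other if $n$ is large in terms of $\alpha$ and $r$.
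\end{proof}

\section{Classes with the largest possible gain}\label{sec:examples}

In this section $n\ge2$, $K:=\lceil n/\log n\rceil$ and $q:=4\alpha_*=3+\sqrt5$. We consider the norms
\[
 p^{(n)}(\xi):=\max\bigl\{\norm\xi_\infty,\ K^{-1/2}\abs\xi\bigr\}\qquad\text{and}\qquad\norm\xi_q .
\]
The first one follows the idea of \cite[Section~5]{Kr}: the second term dominates whenever the largest coordinate is too small to be found. We use the Euclidean norm where \cite{Kr} uses the $\ell_1$-norm.

\begin{proposition}\label{prop:algorithms}
There is an absolute constant $C\in\N$ such that, in every dimension $d$,
\[
 e_{Cn}^{\ran}(p^{(n)})\le C\,\frac{\sqrt{\log n}}{n^{3/2}}\qquad\text{and}\qquad
 e_{Cn}^{\ran}(\norm\cdot_q)\le C\Bigl(\frac{\log n}n\Bigr)^{\alpha_*}.
\]
\end{proposition}

We need two subroutines. By \emph{signed hashing} into $w$ groups we mean the following. Each coordinate is multiplied by a random sign and put into a uniformly random group, all independently, and the $w$ group sums are measured. The first subroutine is the sketch of Charikar, Chen and Farach-Colton \cite{CCF04}, followed by exact measurements.

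\begin{lemma}\label{lem:sketch}
Let $M\ge2$ and $\theta>0$. There is a randomized algorithm with $O(K\log M)$ linear measurements of $z\in\R^M$ with the following property. If
\[
 \sum_{i\le M}\min\{z_i^2/\theta^2,1\}\le16K,
\]
then, with probability at least $1-1/M$, it returns exactly the indices $i$ with $\abs{z_i}\ge\theta$, together with their values $z_i$.
\end{lemma}

\begin{proof}
Use signed hashing into $w:=68\cdot16K$ groups, and estimate $z_i$ by its sign times the sum of its group. This group contains another coordinate of modulus at least $\theta$ with probability at most $16K/w$. The other coordinates of smaller modulus contribute a term with mean square at most $16K\theta^2/w$. So the error exceeds $\theta/4$ with probability at most $17\cdot16K/w=\frac14$.

Take the medians of $\lceil16\log M\rceil$ independent repetitions. By Hoeffding's inequality and a union bound, all of them are correct up to $\theta/4$ with probability at least $1-1/M$. In this case at most $64K$ medians have modulus $3\theta/4$ or more, and their indices include all those that we are looking for. We measure these coordinates, or give up if there are more than $64K$ of them.
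\end{proof}

The second subroutine is a stratified version of the estimator of Alon, Matias and Szegedy \cite{AMS}, with an adaptive allocation of the measurements.

\begin{lemma}\label{lem:euclid}
The Euclidean norm can be computed on $B_1^M$ with $4n$ linear measurements and an expected error of at most $2/n$.
\end{lemma}

\begin{proof}
We may assume that $\xi\ne0$. Put the coordinates independently and uniformly into $n$ blocks, and let $\xi^b$ be the part of $\xi$ in block $b$. Apply two independent standard Gaussian measurements to each $\xi^b$, and let $\mu_b$ be the Euclidean length of the pair of results. For the nonzero blocks, $\mu_b=\abs{\xi^b}\chi_b$ with independent variables $\chi_b$ that satisfy $\E\chi_b=\E\chi_b^{-1}=\sqrt{\pi/2}$. The blocks with $\mu_b=0$ are discarded.

Let $w_b:=\lceil n\mu_b/\sum_{b'}\mu_{b'}\rceil$, so that $\sum_bw_b\le2n$. Apply signed hashing into $w_b$ groups to block $b$, and let $X$ be the sum of the squares of all group sums. Given the blocks and the numbers $w_b$, the variable $X$ has mean $\abs\xi^2$ and variance
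\[
 \sum_b\frac2{w_b}\sum_{i\ne j\text{ in block }b}\xi_i^2\xi_j^2 .
\]

Since $\sum_b\abs{\xi^b}\le1$, the mean of $1/w_b$ given the blocks is at most $\pi/(2n\abs{\xi^b})$. For $i$ in block $b$ we have $\xi_i^2/\abs{\xi^b}\le\abs{\xi_i}$. Two different coordinates share a block with probability $1/n$. Altogether,
\[
 \E\bigl(X-\abs\xi^2\bigr)^2\le\frac\pi{n^2}\sum_{i\ne j}\abs{\xi_i}\,\xi_j^2\le\frac\pi{n^2}\,\abs\xi^2 .
\]
We return $\sqrt X$ and use that $\bigl|\sqrt X-\abs\xi\bigr|\le\bigl|X-\abs\xi^2\bigr|/\abs\xi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:algorithms}]
Both norms are bounded by the Euclidean norm. We truncate all outputs to $[0,1]$, so events of probability $O(n^{-2})$ can be neglected.

\smallskip
\emph{Reduction of the dimension.} As in \cite{Kr}, we put the coordinates independently and uniformly into groups and replace $\xi$ by the vector $z$ of the group sums. We use $M:=n^{10}$ groups, so that $z\in B_1^M$.

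Write $\xi=\xi'+\xi''$, where $\xi'$ contains the coordinates of modulus larger than $n^{-4}$, and write $z=z'+z''$ accordingly. With probability at least $1-n^{-2}$, no two nonzero coordinates of $\xi'$ share a group, and then each of the two norms takes the same value at $\xi'$ and $z'$. Moreover, $\abs{\xi''}^2\le n^{-4}$ and $\E\abs{z''}^2\le n^{-4}+1/M$. Hence each norm changes by at most $4n^{-2}$ in expectation.

So we may assume that $\xi\in B_1^M$. The root mean square $\nu$ of $n$ standard Gaussian measurements satisfies $\frac12\abs\xi\le\nu\le2\abs\xi$ with probability at least $1-2e^{-cn}$. We condition on such a value of $\nu$. If it is zero, we return zero.

\smallskip
\emph{The norm $p^{(n)}$.} Apply Lemma~\ref{lem:sketch} to $\xi$ with $\theta:=\frac12K^{-1/2}\nu$. Its assumption holds, and $\theta\le K^{-1/2}\abs\xi$. Let $a$ be the largest modulus of the values that are found, or zero if there are none. With probability at least $1-1/M$, we have $p^{(n)}(\xi)=\max\{a,K^{-1/2}\abs\xi\}$. In this formula we replace $\abs\xi$ by an independent estimate from Lemma~\ref{lem:euclid}. The expected error is at most $2K^{-1/2}n^{-1}+O(n^{-2})$.

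\smallskip
\emph{The norm $\norm\cdot_q$.} We combine precision sampling \cite{AKO} with exact measurements; compare the two-pass algorithm in \cite{WZ21}. Let $\theta:=K^{-1/2}\nu$ and $z_i:=\xi_iu_i^{-1/q}$, where the $u_i$ are independent and uniform on $(0,1)$.

Since $\E z_i^2\le2\xi_i^2$, the sum in Lemma~\ref{lem:sketch} has mean at most $8K$. Its terms are independent and lie in $[0,1]$, so it exceeds $16K$ with probability at most $e^{-8K/3}$. Except with probability $O(n^{-2})$, we can therefore compute
\[
 X:=\sum_{i\colon\abs{z_i}\ge\theta}\max\{\abs{\xi_i},\theta\}^q .
\]
The index $i$ occurs in this sum with probability $\min\{1,\abs{\xi_i}^q/\theta^q\}$. Thus $X$ has mean $\norm\xi_q^q$ and variance at most $\theta^q\norm\xi_q^q$. Using $\abs{x^{1/q}-1}\le\abs{x-1}$ for $x\ge0$, we get
\[
 \E\bigl|X^{1/q}-\norm\xi_q\bigr|\le\theta^{q/2}\norm\xi_q^{1-q/2}\le C\,K^{-q/4}\,\abs\xi^{q/2}\,\norm\xi_q^{1-q/2}.
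\]
By H\"older's inequality, $\abs\xi^{2(q-1)}\le\norm\xi_1^{q-2}\norm\xi_q^q\le\norm\xi_q^q$. Our $q$ satisfies $q^2=2(q-1)(q-2)$, and hence $\abs\xi^{q/2}\le\norm\xi_q^{q/2-1}$. So the error is $O(K^{-q/4})$.

Both algorithms use $O(n+K\log M)=O(n)$ measurements. Their rules are Borel functions of the seed and of the observed values.
\end{proof}

In the following two proofs we apply Proposition~\ref{prop:algorithms} with $\lfloor n/C\rfloor$ in place of $n$. If this number is smaller than two, we use the trivial error bound one, and the norm $p^{(2)}$ in the first proof.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take the class $F_p$ of \ref{F2} for the first norm, in a dimension $d>6^m$. By \ref{F3} we have $\rho_m(F_p)\ge\frac14$. The two bounds follow from \ref{F1} and Proposition~\ref{prop:algorithms}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(b)]
For $j\in\N$ let $w_j:=8\delta_m$, where $m\in\N$ is the smallest number with $j\le6^m+1$. Let $D$ be the unit ball of the dual of $\ell_q$. Let $F$ consist of the functions $\ip\cdot\xi$ on $D$ with $\sum_j\abs{\xi_j}/w_j\le1$. This class is compact, and $S(\ip\cdot\xi)=\norm\xi_q$.

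For $d=6^m+1$, the class contains the functions that belong to $8\delta_mB_1^d$. So \ref{F3} and \ref{F1} give $e_m^{\dt}(S,F)\ge\delta_m$.

For the randomized error, choose $d$ with $w_d\le n^{-2}$. The coordinates beyond $d$ change $\norm\xi_q$ by at most $n^{-2}$. The first $d$ coordinates form a vector in $B_1^d$, and each linear measurement of this vector is a multiple of a function value. Now apply Proposition~\ref{prop:algorithms}.
\end{proof}

\section{Finding a maximizer}\label{sec:opt}

By Lemma~\ref{lem:noise}, an algorithm learns little about which of the functions $h_j$ it has been given. If it finds a good point nevertheless, then a single point must be good for many of them. The symmetric norm of Proposition~\ref{prop:reduction} then behaves like the $\ell_1$-norm, and a maximizer for this norm requires too many signs.

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Put $\eps:=10^{-3}$ and $N:=10^6n$. Let $R$ and $d_0$ be given by Lemma~\ref{lem:noise} for $n$, $k=1$ and $\kappa=\eps$. Fix $d\ge\max\{d_0,2Ne^{R^2}\}$, and take $m$ from Proposition~\ref{prop:reduction} for $n+1$, $N$, $d$ and $\kappa=\eps$.

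Suppose that $\rho_m(F)>1$ and that a randomized algorithm with $n$ linear measurements solves $\OPT$ on $F$ with error at most $\eps$. By homogeneity and \ref{F1}, it suffices to derive a contradiction. One more evaluation at $\hat x$ shows that $e^{\ran}_{n+1}(S,F,\all)\le\eps$. So we obtain $h_1,\dots,h_d$ and $p$ such that \eqref{eq:reduction} holds with the right-hand side $33\,\eps\norm\xi_1$.

\smallskip
\emph{Step 1: the norm $p$ is large.} Let $I$ be uniform on $\{1,\dots,d\}$, let $Z$ be the noise of Lemma~\ref{lem:noise}, and consider the input $f:=\frac12(h_I+\sum_jZ_jh_j)$. We regard the algorithm as acting on the vector $e_I+Z$. By Markov's inequality and the lemma, the three conditions
\[
 \norm Z_1\le10\eps,\qquad S(f)-f(\hat x)\le10\eps,\qquad\abs{W_ne_I}\le R
\]
hold simultaneously with probability at least $\frac34$. Note that the first one implies $f\in F$. The first two give $h_I(\hat x)\ge S(h_I)-40\eps\ge\frac15$.

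By \eqref{eq:CS}, the event $h_I(\hat x)\ge\frac15$ has probability at least $\frac12e^{-R^2}$ if the algorithm is applied to $Z$ alone. In that case $\hat x$ is independent of $I$. Hence there is a point $x\in D$ with $h_j(x)\ge\frac15$ for at least $\frac d2e^{-R^2}\ge N$ indices $j$. Now \eqref{eq:reduction} shows that $p(1,\dots,1)\ge(\frac15-33\eps)N\ge N/6$. Jensen's inequality, applied to the absolute values of the coordinates, gives
\[
 \ell(p)\ge\sqrt{2/\pi}\;p(1,\dots,1)\ge N/8 .
\]

\smallskip
\emph{Step 2: a Gaussian input.} Let $G$ be standard Gaussian in $\R^N$ and $f:=\frac1{2N}\sum_{i\le N}G_ih_i$. By Step~1 and \eqref{eq:reduction}, we have $\E\,S(f)\ge\frac1{16}-17\eps$.

The vector $v:=(h_i(\hat x))_{i\le N}$ depends only on the seed and the observed values, and $\abs v\le\sqrt N$. By \ref{G2},
\[
 \E\,f(\hat x)=\frac{\E\ip{PG}v}{2N}\le\frac{\sqrt{nN}}{2N}\le\eps .
\]
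So the expected residual is at least $\frac1{16}-18\eps$.

On the other hand, $f\in F$ if $\abs G\le2\sqrt N$, and otherwise the residual is at most $2\norm f_\infty\le\abs G^2/N$. By \eqref{eq:tail}, the expected residual is at most $\eps+2e^{-N/4}\le2\eps$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:point}]
The limit exists by monotonicity. By \ref{F1} we have $e_m^{\ran}(\OPT,F)\le4\,e_m^{\dt}(S,F)$, so the upper bound follows from Theorem~\ref{thm:main}(a).

For the lower bound, fix $m$. The previous proof gives a number $m'$ such that all classes satisfy
\[
 e_m^{\ran}(\OPT,F)\ge10^{-3}\rho_{m'}(F)\ge10^{-3}e_{m'}^{\dt}(S,F).
\]
Now use the class of Theorem~\ref{thm:main}(b) for $m'$ and $n$.
\end{proof}

\section{Polynomial oversampling}\label{sec:poly}

Theorem~\ref{thm:poly} uses neither Ramsey's theorem nor symmetric norms. Instead, we choose a Gaussian measure for which no subspace of dimension $n$ contributes much to the expected norm. It is a constrained version of the $\ell$-position of Figiel and Tomczak-Jaegermann \cite{FT79}.

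\begin{proposition}\label{prop:poly}
Let $N\ge10^3n^{3/2}$ be a multiple of eight. Let $p$ be a norm on $\R^N$ with $\norm{M\xi}_\infty\le p(\xi)\le\norm\xi_1$, where $M$ is an $N\times N$ matrix with at least $N/2$ singular values of size $\frac15$ or more. Then
\[
 e_n^{\ran}(p)\ge\frac c{n\sqrt N}.
\]
\end{proposition}

\begin{proof}
Let $G$ be standard Gaussian in $\R^N$, and put $\Phi(T):=\E\,p(TG)$ and $\lambda:=10^{-3}\sqrt{N/n}$. Choose a matrix $T$ that maximizes
\[
 \frac\lambda N\log\abs{\det T}-\Phi(T)
\]
among all matrices of operator norm at most one. Replacing $T$ by $(TT^\top)^{1/2}$, we may assume that it is positive definite. By Jensen's inequality, $\Phi(T\Pi)\le\Phi(T)$ for every orthogonal projection $\Pi$.

\smallskip
\emph{Case 1: $\Phi(T)\le\lambda/4$.} Let $\Pi$ be the spectral projection of $T$ for the eigenvalues below one, and let $r$ be its rank. For small $t>0$ the matrix $T(I+t\Pi)$ is admissible, and $\Phi(T(I+t\Pi))\le(1+t)\Phi(T)$. The maximality of $T$ gives $\lambda r/N\le\Phi(T)$. So $T$ is the identity on a subspace $V$ of codimension at most $N/4$. A standard Gaussian vector on any subspace of $V$ has expected norm at most $\lambda/4$.

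The restriction of $M$ to a subspace of codimension at most $3N/8$ has at least $N/8$ singular values of size $\frac15$ or more. Hence some row of $M$ has a projection of length at least $200^{-1/2}>\frac1{15}$ onto this subspace. By induction we find $N/8$ orthonormal vectors $o_j\in V$ with $p(o_j)\ge\frac1{15}$. Lemma~\ref{lem:spike} gives $e_n^{\ran}(p)\ge c/\sqrt{nN}$.

\smallskip
\emph{Case 2: $\Phi(T)>\lambda/4$.} Let $\Pi$ be any orthogonal projection of rank $n$. The function $t\mapsto\Phi(T(I-t\Pi))$ is convex. By the maximality of $T$, it is at least $\Phi(T)+\frac{\lambda n}N\log(1-t)$ on $[0,1)$. So its right derivative at zero is at least $-\lambda n/N$, and
\begin{equation}\label{eq:position}
 \Phi(T(I-\Pi))\ge\Phi(T)-\lambda n/N .
\end{equation}

Let $A$ be a randomized algorithm with outputs in $[0,1]$ and error $\eps$. Put $\delta:=1/(8\sqrt n)$ and
\[
 X_s:=2N\,A\Bigl(\frac{sTG}{2N}\Bigr)\qquad\text{for }s\in\{1-\delta,1\}.
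\]
We regard $X_s$ as the output of one fixed algorithm for the input $sG$. Its observations have the distribution $\mathcal N(0,s^2I_n)$. By Pinsker's inequality, the distributions of $X_1$ and $X_{1-\delta}$ have distance at most $\frac14$.

Let $Y_s$ be the conditional expectation of $p(sTG)$ given the seed and the observations. A shift cannot decrease the expected norm of a symmetric random vector. So \ref{G2} and \eqref{eq:position} give $Y_s\ge s\Phi(T)-\lambda n/N$. Since $\E\,Y_s=s\Phi(T)$, it follows that $\E\abs{Y_s-s\Phi(T)}\le2\lambda n/N$. By Jensen's inequality and \eqref{eq:tail},
\[
 \E\abs{X_s-s\Phi(T)}\le\E\abs{X_s-p(sTG)}+\frac{2\lambda n}N\le2N\eps+Ne^{-N/4}+\frac{2\lambda n}N=:\eta .
\]
As in the proof of Lemma~\ref{lem:two}, Markov's inequality at the midpoint gives $\frac34\le4\eta/(\delta\Phi(T))$. Thus $\eta\ge\lambda/(192\sqrt n)$. Since $N\ge10^3n^{3/2}$, the last two terms of $\eta$ add up to less than half of this bound. Hence $\eps\ge c\lambda/(N\sqrt n)$, which is the claim.
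\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Let $N$ be the smallest multiple of eight with $N\ge10^3(2n)^{3/2}$, and suppose that $\rho_N(F)>1$. With the functions of \ref{F4}, the norm $p(\xi):=\norm{\sum_j\xi_jg_j}_\infty$ satisfies the assumptions of Proposition~\ref{prop:poly} for $2n$ measurements. Since $\norm f_\infty=\max\{S(f),S(-f)\}$, we obtain
\[
 2\,e_n^{\ran}(S,F,\all)\ge e_{2n}^{\ran}(p)\ge c\,n^{-7/4}.
\]
The theorem follows from homogeneity and \ref{F1}.
\end{proof}

\section{Open problems}\label{sec:open}

\begin{problem}
Does Theorem~\ref{thm:main}(a) hold with $m$ polynomial in $n$? For $m=n^A$ with $A>\frac32$, Theorems~\ref{thm:main}(b) and~\ref{thm:poly} leave the exponent of the gain between $\frac32$ and $\frac74$.
\end{problem}

\begin{problem}
Does a randomized rate above $\alpha_*$ imply a positive polynomial rate for deterministic algorithms? By Theorem~\ref{thm:poly}, this is true for rates above $\frac74$. We also do not know whether Theorem~\ref{thm:rate}(a) holds for $\alpha=\alpha_*$.
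\end{problem}

\begin{problem}
Can $m$ in Theorem~\ref{thm:opt} be chosen doubly exponential in $n$? The algorithms in \cite{KW}, whose cost depends on the dimension $d$ only through $\log\log d$, suggest this order.
\end{problem}

\end{document}
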